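\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bL}{\bm{\Lambda}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\PFA}{\mathrm{PFA}}

\begin{document}
\title{Quickest Detection of Propagating Spatial Events Under Contraction of the Source Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An event that spreads radially across a sensor field usually starts from an unknown point. We ask whether it can be detected sooner when its possible origins lie closer together. In this paper, we give a non-asymptotic answer for mobile sensors that are placed at random in the plane at every time slot. Suppose that the likelihood ratio of each observed value moves monotonically toward one as the distance from the source grows. We prove that, after any contraction of the origins, every stopping rule can be replaced by one with the same false alarm time distribution and a stochastically earlier alarm, simultaneously for all origins, change points, and wavefront trajectories. Hence, the optimal average detection delay (ADD) does not increase, at any false alarm level. The result contains the planar Kneser--Poulsen theorem as a special case. Among continuous models with a strictly monotone likelihood ratio, our condition is also necessary. Moreover, we show that closer origins can strictly increase the optimal ADD if Gaussian signals are subject to path loss, or if the sensors are stationary. Finally, the comparison is extended to parallel detection under false discovery rate (FDR) control.
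\end{abstract}

\section{Introduction}
In quickest detection, a change in a monitored process must be declared with little delay and few false alarms \cite{SHIRYAEV,POLLAK}. Radio emissions, seismic waves, and pollutants produce changes that start at a point and spread outward. That point is seldom known in advance, but it is often confined to a known set, such as a road, a fault line, or a list of transmitter sites.

Several works have studied changes that propagate. In \cite{RAGHAVAN}, the change visits the sensors of an array in a known order, and in \cite{KURT} the order is unknown. Halme, Nitzan, and Koivunen \cite{HALME} introduced the model considered here, in which mobile sensors observe a disk that grows from one of several possible origins. They characterized the optimal procedure by a dynamic program with no known closed-form solution, and found its first-order asymptotic delay. That formula involves each origin only through its own information number. If the post-change distribution does not depend on location, it gives the same delay for all arrangements of the origins.

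In this paper, we ask how the arrangement matters. Suppose that the possible origins are moved so that no distance between two of them grows. Can the optimal delay increase? One expects not, since evidence about nearby origins can be pooled. We show that the answer depends on the observation model and on the mobility of the sensors.

Exact comparisons of quickest detection problems have been obtained from Blackwell dominance \cite{BLACKWELL,KRISHNAMURTHY} and from stochastic ordering of the observations \cite{UNNIKRISHNAN}. See also \cite{LI_LIU} on ranking experiments under sequential sampling. A contraction, however, need not strengthen any signal, and by merging origins it destroys information in Blackwell's sense. In fixed-sample testing, overlaps between candidate signals yield bounds on the Bayes risk, but natural monotonicity properties of the risk itself can fail \cite{ADDARIO}.

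The geometric analog of our question is the Kneser--Poulsen conjecture, which states that contracting the centers of a family of balls cannot increase the volume of their union. Csik\'os proved it for continuous contractions \cite{CSIKOS}, and Bezdek and Connelly proved it in the plane \cite{BEZDEK}. To our knowledge, only special cases are known in higher dimensions \cite{ARMAN}. The closest statistical results are those of Aishwarya and Li. They showed that contracting a random vector cannot increase its entropy after Gaussian noise is added \cite{AL1}, and that in the plane the comparison extends to all convex functionals of the density \cite{AL2}. These results concern a single random point. Here, many sensors report over many time slots, and the data determine when to stop.

The contributions of this paper are:
\begin{itemize}
\item We prove a comparison theorem for sequential experiments with composite alternatives (Theorem \ref{thm:compare}). It rests on the supermodularity of the value function in the likelihood ratios. It is in the spirit of Kahane's inequality \cite{KAHANE} and of dependence orders \cite{MULLER}, and it requires no Gaussian structure.
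\item We prove that contracting the origins never slows optimal detection, under a pointwise condition on the attenuation (Theorem \ref{thm:main}). The condition covers all location-independent post-change distributions, as well as one-bit sensors with any monotone path loss. Bayesian, minimax, and FDR comparisons follow.
\item We show that the condition is necessary among continuous, strictly monotone likelihood ratio models (Theorem \ref{thm:necessary}).
\item We show that the optimal ADD can strictly increase under contraction in the Gaussian path loss model of \cite{HALME}. It can also increase without path loss if the sensors do not move (Theorem \ref{thm:counter}).
\end{itemize}

The model is given in Section \ref{sec:model} and the comparison theorem in Section \ref{sec:dp}. Section \ref{sec:main} treats contractions, Section \ref{sec:multi} treats parallel detection, and Section \ref{sec:conclusion} concludes.

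\subsection*{Notation}
Vectors of likelihood ratios, radii, and distances are boldface, and $\bm 1$ is the all-ones vector. Coordinatewise product, minimum, and maximum are written $\circ$, $\wedge$, and $\vee$. A function $G$ is supermodular if
\[
G(\bm x\wedge\bm y)+G(\bm x\vee\bm y)\ge G(\bm x)+G(\bm y).
\]
We write $x^+=\max(x,0)$, and $\ind$ denotes an indicator. A contraction is a 1-Lipschitz map.

\section{Model and problem formulation}\label{sec:model}
At each time slot $n\ge1$, a fusion center receives the locations and observations of the sensors. The locations are drawn independently in every slot, in one of two ways:
\begin{itemize}
\item[(D)] $L$ sensors are independent and uniform on the disk $\mathcal S=\{a\in\R^2:\|a\|<r_{\mathcal S}\}$, as in \cite[Sec. IV-B]{HALME}.
\item[(P)] The sensors form a Poisson process of intensity $\lambda$ on $\R^2$.
\end{itemize}

An event is specified by an origin $o\in\mathcal O\subset\R^2$ and a sequence $\bm r=(r_1,r_2,\ldots)$ of finite nonnegative radii. The set $\mathcal O$ may be infinite. In slot $n$, a sensor at distance $d$ from $o$ draws its observation from the density $f_1^{(d)}$ if $d<r_n$, and from $f_0$ otherwise. Given the event and the locations, all observations are independent. The law of the data is denoted by $\Prob_{o,\bm r}$, and by $\Prob_\infty$ when there is no event. Expectation over $X\sim f_0$ is denoted by $\Ex_0$.

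We assume that $f_1^{(d)}(x)=\ell(d,x)f_0(x)$, with $\ell$ right-continuous in $d$. Let $\ell_r(d,x)$ equal $\ell(d,x)$ for $d<r$ and $1$ for $d\ge r$. Our condition on the attenuation is the following.
\begin{itemize}
\item[(M)] For all $x$ and all $d\le e$, the value $\ell(e,x)$ lies in the closed interval with endpoints $1$ and $\ell(d,x)$.
\end{itemize}
Condition (M) holds if $f_1^{(d)}$ does not depend on $d$, as in \cite[Sec. VI-A]{HALME}. It also holds for mixtures $(1-p(d))f_0+p(d)f_1$ with nonincreasing $p$, which model random blockage. Likewise, it holds for one-bit sensors whose firing probability is nonincreasing in $d$ and never below its pre-change value. Energy detectors with a common threshold are of this type, for any path loss exponent.

Stopping rules take values in $\{0,1,\ldots,\infty\}$ and may be randomized. In the Bayesian formulation, the change point $t$ and the radii $(R_n)$ have any joint law with $R_n=0$ for $n<t$. The origin $O$ is independent of them and has law $\nu$. The probability of false alarm is $\PFA(T)=\Prob(T<t)$, the delay is $\ADD(T)=\Ex[(T-t)^+]$, and
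\[
\ADD^*(\alpha,\nu)=\inf\{\ADD(T):\PFA(T)\le\alpha\}.
\]
In \cite{HALME}, $\Prob(t=n)=\rho(1-\rho)^n$ for $n\ge0$ and $R_t=1$. The radius then grows by one with probability $\rho_1$ in each slot, up to a maximum $\mathfrak R$. We call this the \emph{geometric model}.

\section{Dynamic programming for comparing experiments}\label{sec:dp}
In this section, we consider a general experiment with a null law $\Prob_\infty$ and alternatives $\Prob_h$, $h\in\mathcal H$. The observations are independent over time under each law, and $\Lambda_{n,h}$ is the density of the $n$th observation under $\Prob_h$ with respect to $\Prob_\infty$. Primes refer to a second experiment with the same index set.

Fix a finite $H\subset\mathcal H$, and let $\bL_n=(\Lambda_{n,h})_{h\in H}$ and $\bm Z_n=\bL_1\circ\cdots\circ\bL_n$, with $\bm Z_0=\bm1$. Let $\mathcal G$ be the set of functions $G:[0,\infty)^H\to[0,\infty)$ that are continuous, nonincreasing, convex, and supermodular. Each is bounded by $G(\bm 0)$. We write $\bL\preceq\bL'$ if $\Ex G(\bL)\le\Ex G(\bL')$ for all $G\in\mathcal G$. Likelihood ratios are always compared under their null laws.

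\begin{lemma}\label{lem:closure}
Let $G\in\mathcal G$.
\begin{enumerate}
\item For a random vector $\bL\ge\bm0$, the function $\bm z\mapsto\Ex G(\bm z\circ\bL)$ is in $\mathcal G$.
\item For $b\in\R$ and $\bm c\ge\bm 0$, the function $\bm z\mapsto(G(\bm z)-b-\bm c^\top\bm z)^+$ is in $\mathcal G$.
\item The order $\preceq$ is preserved under coordinatewise products of independent vectors.
\end{enumerate}
\end{lemma}
\begin{proof}
Multiplication by a fixed nonnegative vector is linear and commutes with $\wedge$ and $\vee$. Together with bounded convergence, this gives the first claim. The third follows by replacing one factor at a time, conditionally on the others.

For the second claim, only supermodularity needs proof. The function $u(\bm z)=G(\bm z)-b-\bm c^\top\bm z$ is nonincreasing and supermodular. Therefore, $u^+(\bm x\wedge\bm y)+u^+(\bm x\vee\bm y)$ is at least each of $0$, $u(\bm x)$, $u(\bm y)$, and $u(\bm x)+u(\bm y)$. The largest of these four numbers is $u^+(\bm x)+u^+(\bm y)$.
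\end{proof}

\subsection{Finite horizon}
For $b_n\in\R$ and $c_{n,h}\ge0$, define the risk
\[
B(T)=\sum_{n=0}^N\Big[b_n\Prob_\infty(T>n)+\sum_{h\in H}c_{n,h}\Prob_h(T>n)\Big].
\]
Define $B'$ in the second experiment with the same coefficients.

\begin{lemma}\label{lem:risk}
If $\bL_n\preceq\bL_n'$ for all $n$, then $\min B'\le\min B$.
\end{lemma}
\begin{proof}
A change of measure gives
\[
B(T)=\Ex_\infty\sum_{n=0}^N\ind\{T>n\}(b_n+\bm c_n^\top\bm Z_n).
\]
By backward induction, $\min B=-G_0(\bm1)$, where $G_{N+1}=0$ and
\[
G_n(\bm z)=\big(\Ex_\infty G_{n+1}(\bm z\circ\bL_{n+1})-b_n-\bm c_n^\top\bm z\big)^+.
\]
Lemma \ref{lem:closure} shows that every $G_n$ is in $\mathcal G$. If $G_{n+1}\le G'_{n+1}$, then
\begin{align*}
\Ex_\infty G_{n+1}(\bm z\circ\bL_{n+1})&\le\Ex'_\infty G_{n+1}(\bm z\circ\bL'_{n+1})\\
&\le\Ex'_\infty G'_{n+1}(\bm z\circ\bL'_{n+1}),
\end{align*}
so $G_n\le G_n'$. Hence, $G_0(\bm1)\le G_0'(\bm1)$.
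\end{proof}

\subsection{Infinite horizon}
Because the coefficients $b_n$ may have either sign, Lemma \ref{lem:risk} allows us to match the entire false alarm distribution.

\begin{Theorem}\label{thm:compare}
Suppose that $\bL_n\preceq\bL'_n$ for all $n$ and all finite $H\subset\mathcal H$. For every rule $T$ in the first experiment, there is a rule $T'$ in the second such that, for all $n\ge0$ and $h\in\mathcal H$,
\begin{equation}\label{eq:dominate}
\begin{split}
\Prob'_\infty(T'>n)&=\Prob_\infty(T>n),\\
\Prob'_h(T'>n)&\le\Prob_h(T>n).
\end{split}
\end{equation}
\end{Theorem}
\begin{proof}
We use the standard compactness of randomized stopping rules \cite{BAXTER}. Identify $T'$ with the sequence $1\ge\xi_0\ge\xi_1\ge\cdots\ge0$, where $\xi_n$ is the conditional probability of $\{T'>n\}$ given the first $n$ observations. Every such adapted sequence arises from the rule $\inf\{n:\xi_n<U\}$, with $U$ independent and uniform on $(0,1)$. The sequences form a convex set, compact in the product of the weak-$*$ topologies of $L^\infty$. Each left side of \eqref{eq:dominate} is a continuous linear function of the sequence. It therefore suffices to satisfy \eqref{eq:dominate} for $n\le N$ and $h$ in a finite set $H$.

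The attainable vectors of these finitely many left sides form a compact convex set $\mathcal C$. The real vectors that satisfy the required relations form a closed convex set $\mathcal D$. If the sets were disjoint, some linear functional would have a minimum over $\mathcal C$ larger than its supremum over $\mathcal D$. Call its coefficients $b_n$ and $c_{n,h}$. The supremum is finite only if all $c_{n,h}\ge0$, and it then equals $B(T)$. Thus $\min B'>B(T)$, contradicting Lemma \ref{lem:risk}.
\end{proof}

\section{Contraction of the origins under radial propagation}\label{sec:main}
We now return to the model of Section \ref{sec:model}. On a bounded field, moving a source outward reduces the number of sensors it reaches. Under (D), the center of the field is therefore counted among the contracted points.

\begin{Theorem}\label{thm:main}
Assume \emph{(M)}, and let $\Gamma:\mathcal O\to\R^2$ be a contraction. Under \emph{(D)}, assume also that $\|\Gamma(o)\|\le\|o\|$ for all $o\in\mathcal O$. For every rule $T$, there is a rule $T'$ that has the same distribution as $T$ under $\Prob_\infty$ and satisfies
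\begin{equation}\label{eq:main}
\Prob_{\Gamma(o),\bm r}(T'>n)\le\Prob_{o,\bm r}(T>n)
\end{equation}
for all $n\ge0$, all $o\in\mathcal O$, and all radius sequences $\bm r$.
\end{Theorem}

The geometric input is the following lemma. Its proof is a smooth version of the argument of Bezdek and Connelly \cite{BEZDEK}, to whom the idea belongs.

\begin{lemma}\label{lem:geometry}
Let $F:[0,\infty)^M\to\R$ be bounded, Borel, supermodular, and continuous from above. Suppose that $F(\bm d)=0$ whenever $\min_i d_i$ is sufficiently large. If $p_i,p_i'\in\R^2$ satisfy $\|p_i'-p_j'\|\le\|p_i-p_j\|$ for all $i,j$, then
\[
\int_{\R^2}F\big((\|a-p_i\|)_i\big)da\le\int_{\R^2}F\big((\|a-p_i'\|)_i\big)da.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:geometry}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Index both experiments by $h=(o,\bm r)$, with the event starting at $\Gamma(o)$ in the second. We verify the hypothesis of Theorem \ref{thm:compare}. Fix a slot, a finite set $H$, and $G\in\mathcal G$. Let $o_h$ be the origin of event $h$ and $r_h$ its radius in that slot. Define
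\[
\psi(\bm d)=\Ex_0G\big((\ell_{r_h}(d_h,X))_{h\in H}\big)-G(\bm1).
\]
This function is bounded, Borel, and continuous from above. It vanishes if $d_h\ge r_h$ for all $h$.

By (M), the maps $d\mapsto\ell_{r_h}(d,x)$ are all nonincreasing if $\ell(0,x)\ge1$, and all nondecreasing otherwise. In the first case they interchange $\wedge$ and $\vee$, and in the second they preserve them. The integrand is thus supermodular in $\bm d$ for each $x$, and so is $\psi$.

Next, we show that $\psi$ is nonincreasing. Increase one coordinate from $d$ to $e$. By supermodularity, the increment of $\psi$ is at most the increment obtained when all other coordinates are very large. The latter equals
\begin{equation}\label{eq:increment}
\Ex_0\big[g(\ell_{r_h}(e,X))-g(\ell_{r_h}(d,X))\big],
\end{equation}
where $g(s)=G(1,\ldots,s,\ldots,1)$ is convex. Both likelihood ratios have mean one, so subtracting from $g$ a supporting line at $s=1$ leaves \eqref{eq:increment} unchanged. The resulting convex function is minimized at $1$. By (M), the integrand in \eqref{eq:increment} is then nonpositive.

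Under (D), the likelihood ratio vector of one sensor satisfies
\begin{equation}\label{eq:one}
\Ex_\infty G(\bL)=G(\bm1)+\frac1{|\mathcal S|}\int_{\mathcal S}\psi\big((\|a-o_h\|)_h\big)da.
\end{equation}
Since $\psi$ is supermodular and nonincreasing, the function $F(\bm d,d_*)=\psi(\bm d)\ind\{d_*<r_{\mathcal S}\}$ is supermodular. Apply Lemma \ref{lem:geometry} to the points $o_h$ and $0$, with images $\Gamma(o_h)$ and $0$. It shows that \eqref{eq:one} does not decrease, so $\bL\preceq\bL'$ for one sensor. Lemma \ref{lem:closure} extends this to $L$ sensors.

Under (P), choose a disk $\mathcal S$ that contains the regions affected in this slot by all $h\in H$, in both experiments. Sensors outside it contribute the factor $\bm1$. Given their number, those inside are independent and uniform. The integral in \eqref{eq:one} now equals the integral over $\R^2$, and we conclude in the same way with $F=\psi$.
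\end{proof}

\subsection{Optimal detection delay}
\begin{proposition}\label{prop:add}
Under the assumptions of Theorem \ref{thm:main}, let $\nu$ be a prior on $\mathcal O$ and $\nu'$ its image under $\Gamma$. Then,
\[
\ADD^*(\alpha,\nu')\le\ADD^*(\alpha,\nu)\quad\text{for all }\alpha\in(0,1).
\]
Likewise, replacing $\mathcal O$ by $\Gamma(\mathcal O)$ does not increase the optimal value of Pollak's criterion \cite{POLLAK},
\[
\sup_{o,k}\Ex[T-k\mid T\ge k,\,t=k,\,O=o],
\]
subject to any lower bound on $\Ex_\infty T$.
\end{proposition}
\begin{proof}
Given $t=k$, the event $\{T<k\}$ has probability $\Prob_\infty(T<k)$. Hence, $T$ and $T'$ have the same PFA, the same mean time to false alarm, and the same probability of reaching slot $k$. Sum \eqref{eq:main} over $n\ge k$ and average over the radii. Then average or maximize over $o$ and $k$.
\end{proof}

The proposition orders optimal delays without computing them. The following examples hold at every false alarm level and for every propagation law.
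\begin{itemize}
\item Under (D) or (P), shrinking the prior toward $0$, or projecting it onto a closed convex set containing $0$, does not increase the optimal ADD.
\item Under (P), let the source be uniform along a pipeline of given length. A straight pipeline is the hardest to monitor, because parametrization by arc length is a contraction.
\item Caffarelli's theorem \cite{CAFFARELLI} states that a law with a log-concave density relative to a Gaussian law is the image of that Gaussian under a contraction. Under (P), the Gaussian prior is therefore exactly least favorable among all such priors.
\end{itemize}

\begin{remark}\normalfont
The rule $T'$ is obtained by an existence argument. We do not claim that a particular suboptimal procedure, such as the posterior threshold rule of \cite{HALME}, has monotone delay.
\end{remark}

\subsection{Necessity of the attenuation condition}
We first extract a geometric consequence of \eqref{eq:main}. For weights $w_m\ge0$, radii $r_m$, and $\tau\in\R$, let
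\[
\Psi(\bm d)=\Ex_0\Big(\sum_{m=1}^Mw_m(\ell_{r_m}(d_m,X)-1)-\tau\Big)^+-(-\tau)^+.
\]

\begin{lemma}\label{lem:converse}
Suppose that the conclusion of Theorem \ref{thm:main} holds under \emph{(P)} for every $\lambda>0$. Then, for $o_1,\ldots,o_M\in\mathcal O$,
\begin{equation}\label{eq:converse}
\int\Psi\big((\|a-o_m\|)_m\big)da\le\int\Psi\big((\|a-\Gamma(o_m)\|)_m\big)da.
\end{equation}
\end{lemma}
\begin{proof}
Let event $m$ have origin $o_m$ and radius $r_m$ in slot $1$. Set $S=\sum_mw_m(\Lambda_{1,m}-1)-\tau$, and define $S'$ similarly. Let $T=1$ if $S>0$ and $T=\infty$ otherwise. Its dominating rule gives
\[
\Ex_\infty S^+=\Ex_\infty[S\,\ind\{T\le1\}]\le\Ex_\infty[S'\ind\{T'\le1\}],
\]
which is at most $\Ex_\infty(S')^+$. Given the locations, the mean of $S^+$ is at most $\sum_m w_m+|\tau|$. Two or more sensors are affected with probability $O(\lambda^2)$. Hence, $\Ex_\infty S^+$ equals $(-\tau)^+$, plus $\lambda$ times the left side of \eqref{eq:converse}, plus $O(\lambda^2)$. Expand $\Ex_\infty(S')^+$ likewise and let $\lambda\to0$.
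\end{proof}

\begin{remark}\normalfont
Let the observation be a fair bit before the change and equal to one after it. Take all $w_m=1$ and $\tau\ge0$. The integrand in \eqref{eq:converse} is then $(k(a)-\tau)^+/2$, where $k(a)$ counts the disks that cover $a$. The union of the disks has area $\int k-\int(k-1)^+$, and their intersection has area $\int(k-M+1)^+$. Thus, Theorem \ref{thm:main} contains both planar inequalities of \cite{BEZDEK}. Lemma \ref{lem:converse} holds in any dimension, so the analog of Theorem \ref{thm:main} in $\R^3$ would imply the Kneser--Poulsen conjecture there.
\end{remark}

\begin{Theorem}\label{thm:necessary}
Let $f_0$ be a positive Lebesgue density on an open interval, and let $\ell(d,x)$ be jointly continuous and strictly increasing in $x$. The conclusion of Theorem \ref{thm:main} holds under \emph{(P)} for all $\lambda$, $\mathcal O$, and $\Gamma$ if and only if \emph{(M)} holds. If \emph{(M)} fails, two origins suffice for a counterexample.
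\end{Theorem}
\begin{proof}
See Appendix \ref{app:necessary}.
\end{proof}

\subsection{Path loss and stationary sensors}
Consider the Gaussian signal model of \cite[Sec. IV-B]{HALME},
\begin{equation}\label{eq:gauss}
f_0=\mathcal N(0,1),\quad f_1^{(d)}=\mathcal N\big(0,1+\phi\max(d,1)^{-\theta}\big),
\end{equation}
with signal-to-noise ratio $\phi$ and path loss exponent $\theta$. If $\theta>0$, then (M) fails, because an intermediate received energy is evidence for a distant source but against a nearby one. The evidence for two origins can therefore cancel where their disks overlap. A stationary sensor produces a similar cancellation over time, since its record may favor a late arrival of the front and disfavor an early one. The next result shows that both effects can reverse Proposition \ref{prop:add}.

\begin{Theorem}\label{thm:counter}
Consider the geometric model with $\rho\in(0,1)$, $\rho_1\in(0,1]$, $\mathfrak R\ge3$, and observations \eqref{eq:gauss}. Fix integers $L\ge1$ and $N\ge2$, and a level
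\[
(1-\rho)^{N+2}<\alpha<(1-\rho)^{N+1}.
\]
Let $\mathcal S$ have area $\phi^{-4}$. Let $\nu$ be uniform on the two points $(\pm(N+1),0)$ and $\nu'$ uniform on $(\pm5/4,0)$. Suppose that either
\begin{itemize}
\item[(a)] $\theta>0$ and the sensors follow \emph{(D)}, or
\item[(b)] $\theta=0$ and the $L$ sensors are placed independently and uniformly on $\mathcal S$ once, and remain there.
\end{itemize}
Then $\ADD^*(\alpha,\nu')>\ADD^*(\alpha,\nu)$ for all sufficiently small $\phi>0$.
\end{Theorem}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

In case (b), the ADD and PFA are averaged over the placement. Condition (M) holds in that case, so redrawing the locations restores the comparison. In case (a), one-bit energy quantization restores it. The gaps that we establish are small, and they serve to show that neither assumption can be removed.

\section{Extension to parallel detection}\label{sec:multi}
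Following \cite[Sec. V]{HALME}, consider $K$ independent clusters with change points $t^{(k)}$, which may be infinite. Cluster $k$ applies a rule $T^{(k)}$ to its own data, with independent randomization. It makes a discovery if $T^{(k)}<N_{\max}$, and the discovery is false if also $T^{(k)}<t^{(k)}$. With $N_D$ discoveries, of which $N_F$ are false, the FDR is $\Ex[N_F/\max(N_D,1)]$.

\begin{proposition}
Let the origins of each cluster be contracted as in Theorem \ref{thm:main}, and replace each rule by its dominating rule. Then no cluster's delay increases in the stochastic order, and the FDR does not increase.
\end{proposition}
\begin{proof}
The first claim follows from \eqref{eq:main}. In each cluster, the probability of a false discovery is unchanged, since it depends only on the null law of the rule and the law of $t^{(k)}$. By \eqref{eq:main}, the probability of a discovery does not decrease. We can thus couple the outcomes, independently across clusters, so that $N_F'=N_F$ and $N_D'\ge N_D$.
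\end{proof}

\section{Conclusion}\label{sec:conclusion}
We studied how the arrangement of the possible origins of a propagating event affects its quickest detection. With randomly relocated sensors and attenuation satisfying (M), contracting the origins allows every procedure to be matched in false alarms and matched or improved in delay. The condition is exact for continuous, strictly monotone likelihood ratio models. With Gaussian path loss or stationary sensors, closer origins can be strictly harder to detect.

Two questions are left for future work. One is how large the reversal in Theorem \ref{thm:counter} can be. The other is what survives of the comparison when the sensors move at a bounded speed.

\appendices
\section{Proof of Lemma \ref{lem:geometry}}\label{app:geometry}
Write $g(\bm u)=F(\sqrt{u_1},\ldots,\sqrt{u_M})$. Let $\bm W$ have a smooth density with compact support in $(0,1)^M$. The functions $\Ex g(\bm u+\epsilon\bm W)$ are smooth, supermodular, and uniformly bounded. They vanish when $\min_iu_i$ exceeds a fixed constant, and they converge pointwise to $g$ as $\epsilon\downarrow0$. By dominated convergence, we may assume that $g$ is smooth. Its second partial derivatives then satisfy $g_{ij}\ge0$ for $i\ne j$.

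For $0\le s\le\pi/2$, define
\[
q_i(s)=(p_i\cos s,\ p_i'\sin s)\in\R^4.
\]
Each $\|q_i-q_j\|^2$ is nonincreasing in $s$. Evaluate the derivatives of $g$ at $u_i=\|y-q_i(s)\|^2$, so that they have compact support in $y$, and set
\[
\Phi(s)=-\sum_j\int_{\R^4}g_j\,dy.
\]
At $s=0$, write $y=(a,b)\in\R^2\times\R^2$ and $v=\|b\|^2$. Then $u_i=\|a-p_i\|^2+v$ and $\sum_jg_j=\partial g/\partial v$. Integration over $b$ in polar coordinates gives
\[
\Phi(0)=\pi\int_{\R^2}g\big((\|a-p_i\|^2)_i\big)da.
\]
The same formula holds for $\Phi(\pi/2)$ with $p_i'$ in place of $p_i$. It remains to show that $\Phi'\ge0$. Differentiation gives
\begin{equation}\label{eq:derivative}
\Phi'(s)=2\sum_{i,j}\int g_{ij}\,\langle y-q_i,\dot q_i\rangle\,dy.
\end{equation}
Since $g_i$ has compact support in $y$,
\[
0=\int\langle\nabla_yg_i,\dot q_i\rangle\,dy=2\sum_j\int g_{ij}\,\langle y-q_j,\dot q_i\rangle\,dy.
\]
Sum this identity over $i$ and subtract it from \eqref{eq:derivative}. We obtain
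\begin{align*}
\Phi'(s)&=2\sum_{i,j}\langle q_j-q_i,\dot q_i\rangle\int g_{ij}\,dy\\
&=-\sum_{i<j}\Big(\frac{d}{ds}\|q_i-q_j\|^2\Big)\int g_{ij}\,dy\ \ge0.
\end{align*}
This is a smooth form of Csik\'os's formula \cite{CSIKOS}, and it completes the proof.

\section{Proof of Theorem \ref{thm:necessary}}\label{app:necessary}
Sufficiency is Theorem \ref{thm:main}. For necessity, fix $0\le d<e$ and $s>0$. Take two origins at distance $e$, and contract them to distance $d$. Apply Lemma \ref{lem:converse} with $w_1=1$, $w_2=\epsilon$, $\tau=s-1$, $r_2=\delta$, and $r_1>e+\delta$.

At $\epsilon=0$, the two sides of \eqref{eq:converse} agree by translation invariance. Their right derivatives in $\epsilon$ are therefore ordered. Since each $\ell(\cdot,X)$ has an atomless law, dominated convergence shows that the derivative of the left side is
\[
\int_{d_2<\delta}\Ex_0\big[(\ell(d_2,X)-1)\,\ind\{\ell(d_1,X)>s\}\big]da,
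\]
where $d_m=\|a-o_m\|$. The right side is analogous. Divide by $\pi\delta^2$ and let $\delta\to0$. The first factor converges in $L^1$ by Scheff\'e's lemma, and the indicator converges almost surely. It follows that
\[
\eta_s(d)=\Ex_0\big[(\ell(0,X)-1)\,\ind\{\ell(d,X)>s\}\big]
\]
is nonincreasing in $d$, for every $s>0$.

Let $x_*$ be the unique solution of $\ell(0,x_*)=1$, and define
\[
\zeta(x)=\Ex_0\big[(\ell(0,X)-1)\,\ind\{X>x\}\big].
\]
This function increases strictly up to $x_*$ and decreases strictly afterward. The set $\{x:\ell(d,x)>s\}$ is an upper interval. Denote its left endpoint by $x(d,s)$, taking the right end of the sample space if the set is empty. Then $\eta_s(d)=\zeta(x(d,s))$.

First, take $s=\ell(d,x_*)$. Then $\eta_s(0)\ge\eta_s(d)=\zeta(x_*)$, which forces $x(0,s)=x_*$ and hence $s=1$. Thus, $\ell(d,x_*)=1$ for all $d$.

Next, let $d<e$ and $s=\ell(e,x)$, so that $\zeta(x(d,s))\ge\zeta(x)$. If $x>x_*$, then $s>1$ and $x(d,s)\le x$, so $\ell(d,x)\ge\ell(e,x)>1$. If $x<x_*$, then $s<1$ and $x(d,s)\ge x$, so $\ell(d,x)\le\ell(e,x)<1$. This is (M).

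\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}
The proof has two parts. We first express the optimal ADD through a total variation distance, and then compare that distance for the two priors. Constants may depend on all parameters except $\phi$ and $\mathfrak R$.

Let $p_n=\Prob(t=n)$ and $\Pi_n=\Prob(t\le n)$. Let $W_n$ be the likelihood ratio of the first $n$ slots under $\Prob(\cdot\mid t\le n)$ with respect to $\Prob_\infty$, and set
\[
\Delta=\tfrac12\Ex_\infty|W_N-1|.
\]
Given the locations, $W_n$ is a mixture of products of at most $nL$ independent factors
\[
\kappa_s(X)=\frac1{\sqrt{1+s}}\exp\Big(\frac{sX^2}{2(1+s)}\Big),\quad0\le s\le\phi.
\]
For $s\le1/16$, the derivative $\partial_s\kappa_s(x)$ is bounded in absolute value by a constant times $(1+x^2)e^{x^2/32}$. Hence $\|\kappa_s-1\|_{L^8(f_0)}=O(s)$. Consequently,
\begin{align}
\Ex_\infty(W_n-1)^8&=O(\phi^8),&&n\le N,\label{eq:moment}\\
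W_n&\ge e^{-nL\phi/2},&&n\ge0,\label{eq:lower}
\end{align}
where the second bound uses $\kappa_s\ge(1+\phi)^{-1/2}$.

Let $\mathcal U$ be the disk of radius $2(N+1)$ centered at $0$, which lies in $\mathcal S$ for small $\phi$. Since $R_n\le n+1$, it contains all regions affected up to slot $N$. Each sensor location falls in $\mathcal U$ with probability $|\mathcal U|\phi^4$. In particular, $\Prob_\infty(W_N=1)\to1$ as $\phi\to0$.

\begin{lemma}\label{lem:expansion}
For either prior, $\ADD^*=C-\Pi_N\Delta+O(\phi^8)$, where $C$ depends only on $\rho$ and $\alpha$.
\end{lemma}
\begin{proof}
Set $\mu=\Pi_N/p_{N+1}$ and $\tau_n=\mu p_{n+1}/\Pi_n$. The sequence $\tau_n$ is strictly decreasing, with $\tau_N=1$. For any rule $T$,
\begin{align}
&\ADD(T)+\mu\,\PFA(T)\notag\\
&\quad=\sum_{n\ge0}\Pi_n\Ex_\infty\big[W_n\ind\{T>n\}+\tau_n\ind\{T\le n\}\big]\label{eq:lagrange}\\
&\quad\ge\sum_{n\ge0}\Pi_n\Ex_\infty\min(W_n,\tau_n).\notag
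\end{align}
For $n<N$, we have $(w-\tau_n)^+\le(w-1)^8/(\tau_n-1)^7$. By \eqref{eq:moment}, the last expectation is then $1-O(\phi^8)$. For $n=N$, it is $1-\Delta$. For $N<n\le2|\log\tau_{N+1}|/(L\phi)$, it equals $\tau_n$ by \eqref{eq:lower}. The sum of $\Pi_n\tau_n=\mu p_{n+1}$ over larger $n$ is exponentially small in $1/\phi$. Thus, \eqref{eq:lagrange} is at least $A-O(\phi^8)$, where
\[
A=\sum_{n=0}^N\Pi_n-\Pi_N\Delta+\mu(1-\rho)^{N+2}.
\]
It follows that $\ADD^*\ge A-\mu\alpha-O(\phi^8)$.

Now consider the rule that stops at $N$ if $W_N>1$, stops at $N+1$ if $W_N<1$, and randomizes between them if $W_N=1$. For this rule, \eqref{eq:lagrange} equals $A$, and
\[
\PFA=(1-\rho)^{N+2}+p_{N+1}\Prob_\infty(T=N).
\]
Since $\Prob_\infty(W_N=1)\to1$, for small $\phi$ the randomization can be chosen so that $\PFA=\alpha$. Hence, $\ADD^*\le A-\mu\alpha$.
\end{proof}

Let $\Delta$ and $\Delta'$ correspond to $\nu$ and $\nu'$. By Lemma \ref{lem:expansion}, it suffices to show that $(\Delta-\Delta')/\phi^8\to\infty$. Define $\beta_k(d)=\Prob(R_k>d\mid t\le N)$ and
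\[
\chi(Y,Z)=\Ex_\infty\big[|Y|+|Z|-|Y+Z|\big]\ge0.
\]
The integrand equals $2\min(|Y|,|Z|)$ when $Y$ and $Z$ have opposite signs, and is zero otherwise.

\emph{Case (a).} Two or more of the $NL$ locations fall in $\mathcal U$ with probability $O(\phi^8)$, and the mean of $|W_N-1|$ given the locations is at most $2$. Suppose that exactly one does, in slot $k$, at a point $a$ with distances $d_1,d_2$ from the origins. Then
\[
W_N-1=\tfrac12\big(D_k(d_1)+D_k(d_2)\big),
\]
where $D_k(d)=\beta_k(d)(\ell(d,X)-1)$. Therefore, for either prior, the total variation distance is
\[
\frac{L\phi^4}4\sum_{k=1}^N\int\Ex_\infty|D_k(d_1)+D_k(d_2)|\,da+O(\phi^8).
\]
Under $\nu$, the affected disks are disjoint, so at most one of the two terms is nonzero. Moreover, $\int\Ex_\infty|D_k(\|a-o\|)|\,da$ does not depend on $o$. Hence,
\begin{equation}\label{eq:gap}
\Delta-\Delta'=\frac{L\phi^4}4\sum_{k=1}^N\int\chi\big(D_k(d_1),D_k(d_2)\big)da+O(\phi^8),
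\end{equation}
where the distances now refer to the origins of $\nu'$.

Keep only $k=2$ and the points with $d_1<1/4$. For these points $9/4<d_2<11/4$, and both $\beta_2(d_1)$ and $\beta_2(d_2)$ are at least $\rho\rho_1^2$. The two likelihood ratios are $\kappa_\phi$ and $\kappa_{\gamma\phi}$, where $\gamma=d_2^{-\theta}$ stays in a compact subset of $(0,1)$. We have
\[
\log\kappa_s(x)=\frac{s(x^2-y_s)}{2(1+s)},\qquad y_s=\frac{(1+s)\log(1+s)}s,
\]
and $y_s=1+s/2+O(s^2)$. For some constant $c>0$, the energy $X^2$ falls in the middle third of $(y_{\gamma\phi},y_\phi)$ with probability at least $c\phi$, and on that event
\[
\kappa_{\gamma\phi}(X)-1\ge c\phi^2,\qquad\kappa_\phi(X)-1\le-c\phi^2.
\]
Thus, $\chi$ is at least a positive multiple of $\phi^3$ on a disk of fixed area. By \eqref{eq:gap}, $\Delta-\Delta'$ is at least a positive multiple of $\phi^7$ for small $\phi$.

\emph{Case (b).} There are now $L$ locations, each producing observations $X_1,\ldots,X_N$. The same argument gives \eqref{eq:gap} with a single term in place of the sum, and with
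\[
D(d)=\Ex\Big[\prod_{k=1}^N\ell_{R_k}(d,X_k)\,\Big|\,t\le N\Big]-1,
\]
where the expectation is over the radii only. As $\phi\to0$, pointwise in the observations,
\[
\frac{D(d)}\phi\to\frac12\sum_{k=1}^N\beta_k(d)(X_k^2-1).
\]
For $d_1<1/4$ and $9/4<d_2<11/4$, we have $\beta_1(d_1)>0$ and $\beta_1(d_2)=0<\beta_2(d_2)$. The two limits are therefore linearly independent linear forms in $(X_k^2-1)_{k\le N}$. This vector has a positive density near zero, so the forms have opposite signs with positive probability. By Fatou's lemma, the integral of $\chi$ is at least a positive multiple of $\phi$ for small $\phi$. Hence, $\Delta-\Delta'$ is at least a positive multiple of $\phi^5$, which completes the proof.

\end{document}
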